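# Recovering a Sparse Matrix from Few Entries of Its Inverse, without Genericity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many entries of $\Sigma=\Theta^{-1}$ must be read to recover a sparse $n\times n$ matrix $\Theta$. The question includes learning a Gaussian graphical model from covariances, a resistor network from effective resistances, and a Markov chain from hitting times. The published subquadratic algorithms require small treewidth and, beyond trees, either generic weights or a given tree decomposition. We show that, for bounded degree, the existence of a truly subquadratic algorithm is governed by one measure of exact cancellation, which we call the *spread*. For fixed maximum degree $d$ and spread $s$, we recover $\Theta$ in polynomial time from $\tilde O(n^2/s+n^{2-1/(3d+1)})$ entries. We also prove that $\Omega(n^2/s)$ entries are necessary, even for connected, well-conditioned Gaussian models of degree three. The bounds match up to logarithmic factors for $s\le n^{1/(3d+1)}$. The algorithm needs no genericity, symmetry, sign pattern or bound on the condition number. In particular, it learns every connected bounded-degree attractive Gaussian model or resistor network, with arbitrary weights, from $\tilde O(n^{2-1/(3d+1)})$ queries. The same holds for every irreducible bounded-degree Markov chain, reversible or not.

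## I. Introduction

Many network models are specified by a sparse matrix, while the measurable quantities are entries of its dense inverse. Covariances, effective resistances, hitting times and personalized PageRank scores all have this form. When the network is large, even measuring all pairs is too expensive, and most of these measurements are redundant. For example, the covariance matrix of a Gaussian graphical model is the maximum determinant completion of its entries on the diagonal and the edges [1], [2]. The difficulty is that the edges are not known in advance.

Lugosi, Truszkowski, Velona and Zwiernik [3] introduced the covariance query model to study this problem. They recover a connected graph of bounded degree and bounded treewidth from $O(n\log^5 n)$ entries. They assume that the model is *generic*: the rank of every block of the covariance matrix equals the size of the corresponding smallest vertex separator. Property testing for trees in the same model is studied in [4]. Reconstruction from random-walk measurements was considered in [5], [6]. Bennett, Black, Nayyeri and Warton [7] recover a graph from $O(k^2n)$ effective resistances when a tree decomposition of width $k$ is supplied. They point out that no subquadratic algorithm was otherwise known beyond bounded-degree trees. For shortest-path queries, in contrast, every connected unweighted graph of bounded degree can be recovered from $\tilde O(n^{3/2})$ queries [8], a bound recently improved to $n^{4/3+o(1)}$ [9]. Those algorithms rely on adjacent vertices being close in the measured metric, which fails for an edge of very small conductance.

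### A. Problem Formulation

Let $\Theta$ be an unknown real matrix indexed by $V=\{1,\dots,n\}$, and let $\Sigma=\Theta^{-1}$. Throughout, we assume that all principal minors of $\Theta$ are nonzero. This holds for every positive definite matrix and every nonsingular M-matrix. By Jacobi's identity, it also holds for $\Sigma$. The graph $G$ of $\Theta$ joins $i\ne j$ if $\Theta_{ij}\neq0$ or $\Theta_{ji}\ne0$. Its maximum degree is at most a known number $d\ge1$.

A *query* returns one entry of $\Sigma$ exactly. Queries may be chosen adaptively, and running time is counted in exact arithmetic operations. The goal is to recover $\Theta$ from far fewer than $n^2$ queries.

Bounded degree and connectivity are not enough for this. Genericity, on the other hand, excludes models as simple as a four-cycle with equal weights. We assign to every $\Theta$ an integer $s\in[1,n]$, its spread, and obtain three results.

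1. For fixed $d$, $\tilde O(n^2/s+n^{2-1/(3d+1)})$ queries suffice.
2. For $d\ge3$ and $s\le n/120$, $\Omega(n^2/s)$ queries are necessary.
3. Connected attractive Gaussian models, connected resistor networks and irreducible Markov chains all have $s=n$, whatever their weights.

**Notations:** For $A,B\subseteq V$, $\Sigma_{AB}$ is the block with rows $A$ and columns $B$. For a vector $x$, $\operatorname{supp}x$ is its support, $x_A$ is its subvector on $A$, and $x^A$ is obtained from $x$ by setting the entries outside $A$ to zero. The standard basis vectors are $e_i$, the all-ones vector is $\mathbf 1$, and $\dagger$ denotes the pseudoinverse. We write
$$\theta_i=\Theta e_i,\qquad S_i=\operatorname{supp}\theta_i,\qquad r=d+1,$$
so $i\in S_i$ and $|S_i|\le r$. The set $N[A]$ consists of $A$ and its neighbors in $G$, so $|N[A]|\le r|A|$. A *$q$-random set* contains each vertex independently with probability $q$. The notation $\tilde O$ hides powers of $\log n$.

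## II. Preliminaries

We use two standard facts about M-matrices and a formula for completing a matrix from some of its rows and columns.

### A. M-matrices

Suppose that the off-diagonal entries of $\Theta$ are nonpositive and that $\Theta$ is irreducible, meaning that its directed graph is strongly connected. The following facts can be found in [11, Ch. 6].

- If $\Theta$ is symmetric positive definite, or if its row sums are nonnegative and not all zero, then $\Theta$ is a nonsingular M-matrix.
- An irreducible nonsingular M-matrix has positive principal minors and an entrywise positive inverse.

A Gaussian model is *attractive* if its precision matrix has nonpositive off-diagonal entries.

### B. Completion from rows and columns

Fix a set $K$ of rows. For $A\subseteq V$, define
$$Y(A)=\bigcup\{\operatorname{supp}(\Sigma x):\ \operatorname{supp}x\subseteq A,\ (\Sigma x)_K=0\}.$$
Equivalently, $k\in Y(A)$ if and only if $\Sigma_{kA}$ lies outside the row space of $\Sigma_{KA}$. The set $Y(A)$ increases with $A$ and is disjoint from $K$, and $Y(\emptyset)=\emptyset$.

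Now fix also a set $R$ of columns, and define the *completion residual*
$$D=\Sigma-\Sigma_{VR}\,\Sigma_{KR}^{\dagger}\,\Sigma_{KV},\tag{1}$$
with $D=\Sigma$ if $K$ or $R$ is empty. When $\Sigma$ is positive definite and $K=R$, the subtracted term gives the entries that a maximum determinant completion assigns across the separator $R$ [2], [12]. In general it is a skeleton approximation [13].

Let $U(A)$ be the column space of $D_{KA}$. Define the *shadow* of $A$ as
$$Z(A)=\{k\notin Y(R):\ \text{some $x$ supported on $A$ has } (Dx)_K=0,\ (Dx)_k\ne0\}.$$
The shadow records where a dependency among the columns $A$ of $D$, valid on the rows $K$, fails.

**Lemma 1.** *The following hold for all $x$ and $A$.*

(a) *If $(\Sigma x)_K=0$, then $Dx=\Sigma x$.*

(b) $\dim U(A)=\operatorname{rank}\Sigma_{K,R\cup A}-\operatorname{rank}\Sigma_{KR}$.

(c) $Z(A)=Y(R\cup A)\setminus Y(R)$.

All proofs are collected in the Appendix.

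## III. Main Results

**Definition 1.** The **spread of vertex $i$** is
$$s_i=\min_{\emptyset\ne B\subseteq S_i\setminus\{i\}}\big|\operatorname{supp}(\Sigma\,\theta_i^B)\big|,$$
with $s_i=n$ if $S_i=\{i\}$. The **spread of $\Theta$** is $\min_i s_i$.

In a Gaussian model, consider the regression of $X_i$ on its neighbors. The condition $s_i\ge s$ says that the sum of any nonempty collection of its terms is correlated with at least $s$ of the variables. These correlations may be arbitrarily small.

**Example 1.** Let $\Theta$ be an irreducible nonsingular M-matrix. Each $\theta_i^B$ is nonpositive and nonzero, and $\Sigma$ is entrywise positive, so the spread is $n$. This includes $4I$ minus the adjacency matrix of the cycle $1,2,3,4$. That model is not generic, since $\Sigma_{\{1,3\},\{2,4\}}$ has rank one.

Almost every precision matrix on a given connected graph also has spread $n$. Indeed, each entry of $\Sigma\theta_i^B$ is a rational function of the free entries of $\Theta$, and it is nonzero at an attractive model with that graph.

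**Example 2.** Let $\Theta_0$ be $4I$ minus the adjacency matrix of a path. Take vertices $u,v$ at distance at least three, and for $0<\varepsilon<1/6$ put
$$\Sigma=\Theta_0^{-1}+\varepsilon(e_ue_v^\top+e_ve_u^\top).$$
This matrix is positive definite and has no zero entries. By the Woodbury identity, its inverse has bounded degree, and the part of $\theta_u$ on $v$ and the path neighbors of $v$ is a nonzero multiple of $\Theta_0e_v$. Since $\Sigma\Theta_0e_v=e_v+4\varepsilon e_u$, we have $s_u\le2$. The new edges can be detected only by querying the pair $\{u,v\}$.

### A. Upper Bound

**Theorem 1.** *Given $n$, $d$ and any $s\ge1$, Algorithm 1 below makes*
$$O\!\left(\frac{d^2n^2\log n}{s}+d^2\,n^{2-\frac1{3d+1}}\log^2n\right)\tag{2}$$
*queries in expectation and uses $n^{d+O(1)}$ arithmetic operations. With probability at least $1-1/n$, it returns $\theta_i$ exactly for every $i$ with $s_i\ge s$. In particular, it recovers $\Theta$ if the spread is at least $s$.*

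The guarantee is local: vertices of small spread do not affect the recovery of the other columns.

Since $\Sigma\theta_i=e_i$, the columns $S_i$ of $\Sigma$ are dependent on every set of rows that omits $i$. If $s_i$ is large, a few random rows prevent this dependency from breaking into two.

**Definition 2.** A set $S$ is **inseparable on the rows $\Lambda$** if, for every partition of $S$ into nonempty sets $A$ and $B$, the column spaces of $\Sigma_{\Lambda A}$ and $\Sigma_{\Lambda B}$ share a nonzero vector.

The algorithm lists small inseparable sets and then tests them directly. Without genericity, many false sets can be inseparable. For instance, in a binary tree with equal weights, the columns of two sibling leaves agree outside two rows. The main task is to keep the lists short. Two filters, both computed from the residual (1), achieve this, and a true support passes them with constant probability.

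For a sufficiently large absolute constant $c_0\ge160$, set
$$p=c_0d^2\Big(\frac1s+n^{-\frac1{3d+1}}\ln n\Big),\qquad m=\lceil pn\rceil,\qquad \eta=\frac p{10r},$$
$$T=40r,\qquad \ell=\lceil14\ln n\rceil,\qquad q=\frac{p^2}{T+\ell},\qquad h=\lceil32(r+4)\ln n\rceil.$$

**Algorithm 1.**

**Input.** The numbers $n,d,s$ and query access to $\Sigma$.

**Output.** Estimates $\hat\theta_1,\dots,\hat\theta_n$.

**Algorithm.** If $p>1/10$, query all entries and invert $\Sigma$. Otherwise, run $\lceil2\log_2n\rceil$ rounds of Steps 1–5. All random choices are independent, and no entry is queried twice.

1. Draw $\tau$ uniformly from $\{0,\dots,m-1\}$. Let $K$ be the set formed by $\tau$ independent uniform vertices. Query the rows $K$.
2. Draw $\sigma$ uniformly from $\{0,\dots,T-1\}$, and draw $q$-random sets $W_1,\dots,W_{\sigma+\ell}$. Let $R$ be the union of the first $\sigma$ of them, and let $R^+$ be the union of all of them. Query the columns $R^+$. Compute $Y(R^+)$ and query these rows.
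3. Draw an $\eta$-random set $J$ and query the rows $J$. Put $\Lambda=K\cup Y(R^+)\cup J$.
4. Draw $h$ further $q$-random *test sets*. *Accept* a set $S$ with $1\le|S|\le r$ if
   - $Z(S)\cap J=\emptyset$, and
   - $U(S)\cap U(W)=\{0\}$ for at least $5h/8$ of the test sets $W$.
5. For each $i\notin K$, *list* every accepted set that contains $i$ and is inseparable on the rows $\Lambda\setminus\{i\}$.

After the last round, process each vertex $i$ as follows.

6. Start with $\hat\theta_i=0$. For each set $S$ listed for $i$ in any round, put $F=S\cup\operatorname{supp}\hat\theta_i$ and query $\Sigma_{FF}$. Find the vector $x$ supported on $F$ with $(\Sigma x)_F=(e_i)_F$. If $|\operatorname{supp}x|\le r$, replace $\hat\theta_i$ by $x$.

Steps 4 and 5 use only entries that have already been queried.

**Remark 1.** Several ingredients have known antecedents. Reading random rows and then checking the surviving candidates is the strategy of [14] for shortest-path queries. Adding vertices that affect many others to a sample is an idea of [15], also used in [8]. Lemma 2 is a sampling lemma of the kind studied in [16]. The random stopping time in Lemma 3 follows the pinning argument of [17], and Lemma 5 is a variant of Lubell's counting argument [18]. A factor $q^{-d}$ enters because a random set must contain a whole dependency, as in the bound of Katz and Trevisan for locally decodable codes [19]. The step specific to our problem is Lemma 7, which uses the sparsity of $\Theta$ to control false dependencies among the columns of $\Sigma$.

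### B. Lower Bound

**Theorem 2.** *Let $s$ be an integer with $1\le s\le n/120$. There is a family of $n\times n$ precision matrices such that:*

- *each has a connected graph of maximum degree three, condition number below $50$, and spread at least $s$;*
- *any randomized algorithm that finds the graph of each member with probability at least $2/3$ makes $\Omega(n^2/s)$ queries in expectation on some member.*

Let $Q(n,d,s)$ be the smallest worst-case expected number of queries needed to recover, with probability $2/3$, every precision matrix of degree at most $d$ and spread at least $s$. The two theorems give the following.

**Corollary 1.** *Fix $d\ge3$. For large $n$ and all $s\le n^{1/(3d+1)}$,*
$$\Omega(n^2/s)\le Q(n,d,s)\le O(n^2\log^2n/s).$$
*Moreover, for any sequence $s=s(n)$, we have $Q(n,d,s)\le n^{2-\Omega(1)}$ if and only if $s\ge n^{\Omega(1)}$.*

### C. Attractive Models, Resistor Networks and Markov Chains

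The graph of a Markov chain joins two distinct states if a transition between them is possible in either direction.

**Theorem 3.** *Suppose that the underlying graph has $n$ vertices and maximum degree at most $d$. Each of the following can be recovered exactly, with probability at least $1-1/n$, from an expected*
$$O\big(d^2\,n^{2-\frac1{3d+1}}\log^2n\big)$$
*queries and with $n^{d+O(1)}$ arithmetic operations:*

1. *the precision matrix of a connected attractive Gaussian model, from covariances;*
2. *a connected network with arbitrary positive conductances, from effective resistances;*
3. *the transition matrix $P$ of an irreducible Markov chain, from expected hitting times;*
4. *the same matrix $P$, from entries of the personalized PageRank matrix $\alpha(I-(1-\alpha)P)^{-1}$, for a known $\alpha\in(0,1)$.*

Part 2 extends subquadratic reconstruction from the bounded-degree trees noted in [7] to all connected weighted graphs of bounded degree. Parts 3 and 4 do not require reversibility. None of the bounds depends on the weights, the condition number or the mixing time.

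**Remark 2.** We do not determine the optimal exponent for $s>n^{1/(3d+1)}$. In particular, we do not claim that Theorem 3 is tight. Effective resistance equals graph distance on unweighted trees, so [10] gives a lower bound of $\Omega(n\log n)$ for zero-error algorithms when $d\ge3$ is fixed. Our algorithm also saves queries rather than arithmetic, whereas the algorithm of [3] runs in near-linear time on its smaller class.

## IV. Conclusions

We studied the recovery of a bounded-degree matrix from entries of its inverse. The spread measures how far exact cancellations can confine the effect of a group of edges. It determines the worst-case query complexity up to logarithmic factors over a polynomial range, and it determines when a truly subquadratic algorithm exists. Positivity rules out these cancellations, so attractive Gaussian models, resistor networks and Markov chains of bounded degree can all be learned from a vanishing fraction of their pairwise measurements. The optimal exponent at full spread, and the extension to noisy queries, are not settled here.

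## References

[1] A. P. Dempster, "Covariance selection," *Biometrics*, vol. 28, 1972.

[2] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra and its Applications*, vol. 58, 1984.

[3] G. Lugosi, J. Truszkowski, V. Velona, and P. Zwiernik, "Learning partial correlation graphs and graphical models by covariance queries," *Journal of Machine Learning Research*, vol. 22, 2021; arXiv:1906.09501.

[4] S. Burova, F. Calvillo, G. Lugosi, and P. Zwiernik, "Testing properties of trees in graphical models with covariance queries," arXiv:2605.15996, 2026.

[5] D. M. Wittmann, D. Schmidl, F. Blöchl, and F. J. Theis, "Reconstruction of graphs based on random walks," *Theoretical Computer Science*, vol. 410, 2009.

[6] J. Hoskins, C. Musco, C. Musco, and C. Tsourakakis, "Inferring networks from random walk-based node similarities," *NeurIPS*, 2018.

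[7] H. Bennett, M. Black, A. Nayyeri, and E. Warton, "Graph inference with effective resistance queries," arXiv:2502.18350, 2025.

[8] S. Kannan, C. Mathieu, and H. Zhou, "Graph reconstruction and verification," *ACM Transactions on Algorithms*, vol. 14, 2018.

[9] A. Buraczewski and P. Gawrychowski, "Better bounds for graph reconstruction," arXiv:2611.12619, 2026.

[10] P. Bastide and C. Groenland, "Tight distance query reconstruction for trees and graphs without long induced cycles," arXiv:2306.05979.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[12] M. Fukuda, M. Kojima, K. Murota, and K. Nakata, "Exploiting sparsity in semidefinite programming via matrix completion I: General framework," *SIAM Journal on Optimization*, vol. 11, 2001.

[13] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, "A theory of pseudoskeleton approximations," *Linear Algebra and its Applications*, vol. 261, 1997.

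[14] C. Mathieu and H. Zhou, "A simple algorithm for graph reconstruction," arXiv:2112.04549, 2021.

[15] M. Thorup and U. Zwick, "Compact routing schemes," *SPAA*, 2001.

[16] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete & Computational Geometry*, vol. 25, 2001.

[17] A. Montanari, "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, vol. 19, 2008.

[18] D. Lubell, "A short proof of Sperner's lemma," *Journal of Combinatorial Theory*, vol. 1, 1966.

[19] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," *STOC*, 2000.

## Appendix

*Proof of Lemma 1:* Part (a) follows directly from (1). The matrix $D_{KV}=(I-\Sigma_{KR}\Sigma_{KR}^\dagger)\Sigma_{KV}$ is obtained by projecting the columns of $\Sigma_{KV}$ onto the orthogonal complement of the column space of $\Sigma_{KR}$. This gives (b).

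For (c), every $k\notin Y(R)$ satisfies
$$D_{kR}=\Sigma_{kR}(I-\Sigma_{KR}^\dagger\Sigma_{KR})=0,$$
because $\Sigma_{kR}$ lies in the row space of $\Sigma_{KR}$. Suppose that $x$ witnesses $k\in Y(R\cup A)\setminus Y(R)$. By (a), $Dx=\Sigma x$. Setting the entries of $x$ on $R$ to zero does not change $Dx$ on $K\cup\{k\}$, so $k\in Z(A)$.

Conversely, for any $x$ we have $Dx=\Sigma\tilde x$, where $\tilde x$ is obtained from $x$ by subtracting $\Sigma_{KR}^\dagger\Sigma_{KV}x$ on the coordinates $R$. If $x$ witnesses $k\in Z(A)$, then $\tilde x$ witnesses $k\in Y(R\cup A)$. $\blacksquare$

### True supports are listed

Lemmas 2–8 concern one round of Algorithm 1, with $p\le1/10$. In this case $n\ge3$ and $s\ge2$. The symbol $\Pr_W$ denotes probability over a fresh $q$-random set $W$, with $K$ and $R$ fixed. Define the *stability* of a set $S$ as
$$\operatorname{st}(S)=\Pr\nolimits_W\big[U(S)\cap U(W)=\{0\}\big].$$
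If $A\subseteq S$, then $\operatorname{st}(A)\ge\operatorname{st}(S)$ and $Z(A)\subseteq Z(S)$.

**Lemma 2.** *For fixed sets $A\subseteq A'$, and $K$ drawn as in Step 1,*
$$\mathbb E\,|Y(A')\setminus Y(A)|\le|A'\setminus A|/p.$$

*Proof.* Draw $m$ independent uniform vertices. Let $K_t$ be the set of the first $t$, and let $Y_t$ be the map $Y$ defined with the rows $K_t$. Put
$$\Phi_t=\operatorname{rank}\Sigma_{K_tA'}-\operatorname{rank}\Sigma_{K_tA}\in[0,|A'\setminus A|].$$
Adding a row $k$ raises the rank of $\Sigma_{K_tA}$ exactly when $k\in Y_t(A)$, and likewise for $A'$. Since $Y_t(A)\subseteq Y_t(A')$,
$$\mathbb E[\Phi_{t+1}-\Phi_t]=\mathbb E\,|Y_t(A')\setminus Y_t(A)|/n.$$
Average over $t=0,\dots,m-1$ and use $n/m\le1/p$. $\blacksquare$

**Lemma 3.** *For a fixed set $S$ with $|S|\le r$, we have $\Pr[\operatorname{st}(S)<3/4]\le1/10$.*

*Proof.* Condition on $K$, and regard $W_1,W_2,\dots$ as an infinite sequence independent of $\sigma$. Put $R_t=W_1\cup\dots\cup W_t$ and
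$$\rho_t=\operatorname{rank}\Sigma_{K,R_t\cup S}-\operatorname{rank}\Sigma_{KR_t}.$$
This is the dimension of the span of the columns $S$ modulo the span of the columns $R_t$. It is therefore a nonincreasing sequence of integers in $[0,r]$, and $\Pr[\rho_{\sigma+1}<\rho_\sigma]\le r/T$.

By Lemma 1(b),
$$\rho_\sigma-\rho_{\sigma+1}=\dim\big(U(S)\cap U(W_{\sigma+1})\big).$$
The set $W_{\sigma+1}$ is $q$-random and independent of $R$. Hence $\mathbb E[1-\operatorname{st}(S)]\le r/T=1/40$, and Markov's inequality gives the claim. $\blacksquare$

Call a vertex $k$ *popular* if $\Pr_W[k\in Y(R\cup W)]>1/4$, and set $z=\lceil(r+3)\ln n/\eta\rceil$. Call the round *good* if the following three conditions hold.

- **(G1)** Every popular vertex lies in $\Lambda$.
- **(G2)** Every accepted set $S$ has $|Z(S)|\le z$.
- **(G3)** For every $S$ with $1\le|S|\le r$, the fraction of test sets $W$ with $U(S)\cap U(W)=\{0\}$ is within $1/8$ of $\operatorname{st}(S)$.

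In a good round, every subset $A$ of an accepted set satisfies
$$|A|\le r,\qquad|Z(A)|\le z,\qquad\operatorname{st}(A)\ge1/2.\tag{3}$$

**Lemma 4.** *A round is good with probability at least $1-3n^{-3}$. If $s_i\ge s$, then $S_i$ is listed for $i$ with probability at least $1/2$.*

*Proof.* Condition on $K$, $\sigma$ and $R$. There are at most $n^r$ nonempty sets of size at most $r$.

The set $Y(R^+)$ contains $Y(R\cup W_{\sigma+t})$ for $t=1,\dots,\ell$. Thus (G1) fails with probability at most $n(3/4)^\ell\le n^{-3}$. The shadows are determined by $K$ and $R$, so (G2) fails with probability at most $n^re^{-\eta z}\le n^{-3}$. By Hoeffding's inequality, (G3) fails with probability at most $2n^re^{-h/32}\le n^{-3}$.

Now remove the conditioning and fix $i$ with $s_i\ge s$. Each of the following events has probability at most $1/10$.

1. *$i\in K$.* The probability is at most $p$.
2. *$\operatorname{st}(S_i)<3/4$.* This is Lemma 3.
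3. *$Z(S_i)$ meets $J$.* Since $R$ is independent of $K$, Lemmas 1(c) and 2 give $\mathbb E|Z(S_i)|\le r/p$. The probability is therefore at most $\eta r/p=1/10$.
4. *For some nonempty $B\subseteq S_i\setminus\{i\}$, the vector $\Sigma\theta_i^B$ vanishes on $J\setminus\{i\}$.* We have $\eta(s-1)\ge c_0d^2/(20r)\ge d+3$. The probability is at most $2^de^{-\eta(s-1)}\le e^{-3}$.

Suppose that none of these events occurs and that (G3) holds. Then $i\notin K$ and $S_i$ is accepted. Consider a partition of $S_i$ into nonempty sets $A$ and $B$, with $i\in A$. On the rows $\Lambda\setminus\{i\}$ we have $\Sigma\theta_i^B=-\Sigma\theta_i^A$, and this vector is nonzero. Hence $S_i$ is inseparable on these rows and is listed. This happens with probability at least $0.6-n^{-3}\ge1/2$. $\blacksquare$

### The lists are short

The *weight* of a family $\mathcal C$ of sets is $\sum_{C\in\mathcal C}q^{|C|}$.

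**Lemma 5.** *Suppose that for each $C\in\mathcal C$, the set $W\cup C$ contains no other member of $\mathcal C$ with probability at least $\gamma$. Then $\mathcal C$ has weight at most $1/\gamma$.*

*Proof.* The events "$C$ is the only member of $\mathcal C$ contained in $W$" are disjoint. Conditioned on $C\subseteq W$, the set $W$ has the law of $W\cup C$. So the event for $C$ has probability at least $\gamma q^{|C|}$. $\blacksquare$

We apply this lemma to two kinds of sets.

- A *link of $A$* is a set $C\subseteq V\setminus A$ that is inclusion-minimal subject to $U(C)\cap U(A)\ne\{0\}$, and that in addition has $\operatorname{st}(A\cup C)\ge1/2$.
- An *anchor of $k$* is a set $C$ that is inclusion-minimal subject to $k\in Z(C)$, and that in addition has $\operatorname{st}(C)\ge1/2$.

Links and anchors are nonempty.

**Lemma 6.** *The links of any set $A$ have weight at most $2$. In a good round, the anchors of any $k\notin\Lambda$ have weight at most $4$.*

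*Proof.* Let $C$ be a link of $A$. With probability at least $1/2$, we have $U(W)\cap U(A\cup C)=\{0\}$. On this event, let $C'\subseteq W\cup C$ be a link, and take a nonzero $u\in U(C')\cap U(A)$. Write $u=u_1+u_2$ with $u_1\in U(C\cap C')$ and $u_2\in U(W)$. Then $u_2=u-u_1\in U(A\cup C)$, so $u_2=0$. Thus $U(C\cap C')\cap U(A)\ne\{0\}$, and minimality gives $C=C\cap C'=C'$. Lemma 5 applies with $\gamma=1/2$.

Next, let $C$ be an anchor of $k\notin\Lambda$. Then $k\notin Y(R)$, and by (G1) the vertex $k$ is not popular. By Lemma 1(c), with probability at least $1/2-1/4$ we have both
$$U(W)\cap U(C)=\{0\}\qquad\text{and}\qquad k\notin Z(W).$$
On this event, let $C'\subseteq W\cup C$ be an anchor, and let $x$ witness $k\in Z(C')$. Write $x=x^C+x'$, where $x'$ is supported on $W$. The vectors $(Dx^C)_K\in U(C)$ and $(Dx')_K\in U(W)$ sum to zero, so both vanish. Since $k\notin Z(W)$, it follows that $(Dx')_k=0$. Hence $x^C$ witnesses $k\in Z(C\cap C')$, and again $C=C'$. Lemma 5 applies with $\gamma=1/4$. $\blacksquare$

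For a set $A$ satisfying (3), put $\Gamma(A)=N[A\cup Z(A)]$. Let $\mathcal E(A)$ be the family consisting of

- the links of $A$,
- the singletons in $\Gamma(A)$, and
- the anchors of the vertices in $N[\Gamma(A)]\setminus\Lambda$.

This family depends on the unknown graph and is used only for counting. We have $|\Gamma(A)|\le r(r+z)$ and $|N[\Gamma(A)]|\le r^2(r+z)$. By Lemma 6, in a good round the weight of $\mathcal E(A)$ is at most
$$2+r(r+z)+4r^2(r+z)\le\Delta:=7r^2(r+z).\tag{4}$$

**Lemma 7.** *In a good round, let $S$ be listed for $i$, and let $i\in A\subsetneq S$. Then $B=S\setminus A$ contains a member of $\mathcal E(A)$.*

*Proof.* If $U(A)\cap U(B)\ne\{0\}$, then $B$ contains a link of $A$, by (3). So assume that $U(A)\cap U(B)=\{0\}$.

By inseparability, there is a vector $x$ supported on $S$ such that
$$\Sigma x\text{ vanishes on }\Lambda\setminus\{i\},\qquad\text{but }\Sigma x^B\text{ does not}.\tag{5}$$
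Since $i\notin K$, we have $(\Sigma x)_K=0$, and Lemma 1(a) gives $\Sigma x=Dx^A+Dx^B$. The vectors $(Dx^A)_K\in U(A)$ and $(Dx^B)_K\in U(B)$ sum to zero, so both vanish.

Let $a$ and $b$ be obtained from $Dx^A$ and $Dx^B$ by setting the entries in $\Lambda$ to zero. Since $Y(R)\subseteq\Lambda$, the definition of the shadow gives
$$\operatorname{supp}a\subseteq Z(A),\qquad\operatorname{supp}b\subseteq Z(B)\setminus\Lambda.$$
By (5), $\Sigma x=a+b+\beta e_i$ for some scalar $\beta$. Multiplying by $\Theta$ and rearranging,
$$\Theta b-x^B=x^A-\Theta a-\beta\theta_i.\tag{6}$$
The right-hand side of (6) is supported on $\Gamma(A)$.

Suppose that $B$ is disjoint from $\Gamma(A)$ and that $\operatorname{supp}b$ is disjoint from $N[\Gamma(A)]$. Then the left-hand side of (6) vanishes on $\Gamma(A)$, so both sides are zero. This gives $\Sigma x^B=b$, which vanishes on $\Lambda$ and contradicts (5).

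Hence either $B$ contains a vertex of $\Gamma(A)$, or some $k\in N[\Gamma(A)]\setminus\Lambda$ lies in $Z(B)$. In the second case, $B$ contains an anchor of $k$, by (3). $\blacksquare$

**Lemma 8.** *In a good round, at most $2n^{1-1/(3d+1)}$ sets are listed for each vertex.*

*Proof.* By Lemma 7, every set $S$ listed for $i$ is the end of a chain
$$\{i\}=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_t=S,\qquad t\le d,$$
in which each $A_j$ satisfies (3) and $C_j=A_j\setminus A_{j-1}$ belongs to $\mathcal E(A_{j-1})$. Give this chain the weight $\prod_jq^{|C_j|}=q^{|S|-1}\ge q^d$.

Sum over $C_t$, then over $C_{t-1}$, and so on. By (4), the chains of length $t$ have total weight at most $\Delta^t$. The number of listed sets is therefore at most
$$q^{-d}\sum_{t=0}^d\Delta^t\le2(\Delta/q)^d.$$

The parameters satisfy $\Delta=O(d^4\log n/p)$ and $1/q=O(d\log n/p^2)$, with absolute constants that do not depend on $c_0$. Also, $p\ge c_0d^2n^{-1/(3d+1)}\ln n$. For large enough $c_0$, these bounds give $\Delta/q\le n^{3/(3d+1)}$. $\blacksquare$

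### Proofs of the theorems

*Proof of Theorem 1:* If $p>1/10$, the algorithm is exact and makes $n^2\le10pn^2$ queries, which is within (2). Assume that $p\le1/10$.

By Lemma 4, a vertex $i$ with $s_i\ge s$ has $S_i$ listed in some round with probability at least $1-n^{-2}$. With probability at least $1-1/n$, this holds for all such vertices. In Step 6, the matrix $\Sigma_{FF}$ is invertible. Whenever $F\supseteq S_i$, the unique solution is therefore $x=\theta_i$. Thus $\hat\theta_i=\theta_i$ once $S_i$ has been processed. Every later set $F$ contains $S_i$, so the estimate does not change again.

For the query count, in each round $|K|\le pn$, $\mathbb E|J|\le pn$ and $\mathbb E|R^+|\le p^2n$. Since $R^+$ is independent of $K$, Lemma 2 with $A=\emptyset$ gives $\mathbb E|Y(R^+)|\le pn$. Steps 1–3 therefore cost at most $4pn^2$ queries per round in expectation.

Step 6 costs at most $4r^2$ queries per listed set. If all rounds are good, Lemma 8 bounds its total cost by $O(d^2n^{2-1/(3d+1)}\log n)$. The complementary event has probability $O(n^{-3}\log n)$ and costs at most $n^2$ queries. Adding these contributions gives (2).

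Finally, a round examines at most $n^r$ sets. A set of size $j$ has fewer than $2^j$ partitions into two parts, and $\sum_{j\le r}2^j\binom nj=O(n^r)$. Each test consists of polynomially many rank computations, so the running time is $n^{d+O(1)}$. $\blacksquare$

*Proof of Theorem 2:* We embed the problem of learning a partition from same-class queries, whose hardness is well known (see [10]), in a connected Gaussian model.

*Construction.* Put $\kappa=\lfloor n/(2s+3)\rfloor-1$. The assumption $s\le n/120$ gives $\kappa\ge23$ and $\kappa\ge n/(10s)$. For $t=1,\dots,\kappa$, take a path
$$a_t,\ a_t',\ u_{t,1},\dots,u_{t,s},\ b_t.$$
Take also $s$ fixed groups of $\kappa$ *pendant* vertices each. Attach group $f$ to $u_{1,f},\dots,u_{\kappa,f}$ by an unknown bijection. The remaining vertices, at least $2s+3$ of them, form one more path, with endpoint $b_{\kappa+1}$. This defines $(\kappa!)^s$ forests, each with $\kappa+1$ trees.

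Let $\Theta_0$ be $4I$ minus the adjacency matrix of the forest, and let $\xi\sim\mathcal N(0,\Theta_0^{-1})$. Define
$$X_{a_t}=\xi_{a_t}+\xi_{b_{t+1}}\quad(1\le t\le\kappa),\qquad X_j=\xi_j\quad\text{for all other }j.$$
The precision matrix of $X$ is $\Theta=M^\top\Theta_0M$, where $M=I-\sum_te_{a_t}e_{b_{t+1}}^\top$. Off the diagonal, it agrees with $\Theta_0$ except for the new symmetric entries
$$\Theta_{a_tb_{t+1}}=-4,\qquad\Theta_{a_t'b_{t+1}}=1.$$
Its graph is connected, has maximum degree three, and determines the bijections. The eigenvalues of $\Theta_0$ lie in $[1,7]$, and those of $M^\top M$ lie in $[(3-\sqrt5)/2,(3+\sqrt5)/2]$. So the condition number of $\Theta$ is below $50$.

*Spread.* Let $x=\theta_i^B$ be as in Definition 1. Then $x^\top X=w^\top\xi$, where $w=x+\sum_tx_{a_t}e_{b_{t+1}}$. We claim that the restriction of $w$ to some tree is nonzero and of one sign. This is clear if $x\le0$, or if the only nonzero entry of $x$ is positive. Otherwise $x$ has entries of both signs, and there are two cases.

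- If $i=a_t'$, the positive entry is at $b_{t+1}$ and the negative entries lie in tree $t$. So $w$ is nonpositive and nonzero on tree $t$.
- If $i=b_{t+1}$, the positive entry is at $a_t'$. Each negative entry is at $a_t$ or in tree $t+1$. So $w$ is nonpositive and nonzero on tree $t+1$.

The block of $\Theta_0^{-1}$ on each tree is entrywise positive, so $\Theta_0^{-1}w$ has no zero on that tree. Moreover, $(\Sigma x)_j=(\Theta_0^{-1}w)_j$ unless $j$ is one of the $a_t$. Thus $\Sigma x$ has at least $2s+2$ nonzero entries.

*Counting.* The entry $\Sigma_{jj'}$ does not depend on the bijections if $j=j'$ or if neither vertex is pendant. Otherwise, it is a sum of at most two entries of $\Theta_0^{-1}$. Each of these is zero if its indices lie in different trees, and is a number known in advance if they lie in the same tree. A query can therefore be simulated by two tests of the form "are these two vertices in the same tree?"

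Omit any test whose positive answer follows by transitivity from the fixed paths and the earlier answers. Each remaining positive answer merges two classes of vertices, so there are at most $\nu=\kappa s$ positive answers.

Suppose that an algorithm succeeds with probability $2/3$ and makes at most $Q$ queries in expectation on every member. Stop it if it would exceed $3Q$ queries. It still succeeds with probability at least $1/3$. Fixing its randomness gives a deterministic algorithm that is correct on at least a third of the members.

Its decision tree has depth at most $Q'=\max\{\lfloor6Q\rfloor,\nu\}$, with at most $\nu$ positive answers on each branch. Counting leaves,
$$\Big(\frac{eQ'}\nu\Big)^{\nu}\ge\sum_{j\le\nu}\binom{Q'}j\ge\frac{(\kappa!)^s}3\ge\frac13\Big(\frac\kappa e\Big)^{\nu}.$$
Hence $Q'\ge\nu\kappa/(3e^2)>\nu$, where the last step uses $\kappa\ge23$. It follows that
$$Q\ge\frac{s\kappa^2}{18e^2}\ge\frac{n^2}{1800\,e^2s}.\qquad\blacksquare$$

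*Proof of Theorem 3:* In each case we exhibit an irreducible nonsingular M-matrix $\Theta$ with the given graph, such that each entry of $\Theta^{-1}$ can be computed from at most three queries. By Example 1 its spread is $n$, so Theorem 1 applies with $s=n$.

In part 1, take the precision matrix. In part 4, take $\Theta=(I-(1-\alpha)P)/\alpha$, which has positive row sums and determines $P$.

For parts 2 and 3, fix a vertex $g$. Suppose that $L$ is irreducible, has nonpositive off-diagonal entries and satisfies $L\mathbf 1=0$. Then $\Theta=L+e_ge_g^\top$ is an irreducible nonsingular M-matrix. If a matrix $F$ satisfies
$$LF=I-e_g\mathbf 1^\top,\qquad e_g^\top F=0,\tag{7}$$
then direct multiplication gives $\Theta^{-1}=\mathbf 1\mathbf 1^\top+F$.

In part 2, let $L$ be the weighted Laplacian. The effective resistances are $R^{\rm eff}_{ij}=(e_i-e_j)^\top L^\dagger(e_i-e_j)$. The matrix $F=(I-\mathbf 1e_g^\top)L^\dagger(I-e_g\mathbf 1^\top)$ satisfies (7), and
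$$F_{ij}=\tfrac12\big(R^{\rm eff}_{ig}+R^{\rm eff}_{jg}-R^{\rm eff}_{ij}\big).$$
Recovering $\Theta$ gives $L$, and hence the conductances.

In part 3, let $H_{ij}$ be the expected hitting time of $j$ from $i$, with $H_{jj}=0$. Let $\mu$ be the unknown stationary distribution, and put $L=\operatorname{diag}(\mu)(I-P)$. Conditioning on the first step, and using that the mean return time to $j$ is $1/\mu_j$, gives
$$(I-P)H=\mathbf 1\mathbf 1^\top-\operatorname{diag}(\mu)^{-1},\qquad\text{so}\qquad LH=\mu\mathbf 1^\top-I.$$
It follows that $F_{ij}=H_{ig}+H_{gj}-H_{ij}$ satisfies (7). After recovering $L$, we query the column $He_g$ and compute $\mu=LHe_g+e_g$. Then $P=I-\operatorname{diag}(\mu)^{-1}L$. $\blacksquare$
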